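# A fixed angle test preserves superlinear convergence of the smoothing inexact Newton method at strictly complementary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing inexact Newton method of Ge, Ni and Zhang rejects the Newton direction when the cosine of its angle with the negative gradient falls below a fixed threshold. It then uses a Levenberg-Marquardt direction. Their rate analysis assumes that rejections eventually stop, and we ask what happens if they do not. Let the variational inequality be smooth and strongly monotone, and let the iterates accumulate at a strictly complementary solution. If the unit step is tried first and the shift is not much larger than the test requires, convergence is multi-step quadratic for every threshold, with no constraint qualification. For the least admissible shift and a threshold at most 1/2, it is $r$-step quadratic regardless of conditioning, where $r$ is the number of distinct nonzero singular values of the Jacobian at the solution. This number of steps is optimal. In contrast, exact line search at an ill-conditioned solution, or failure of strict complementarity, can cause permanent rejection and only linear convergence.

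**Keywords:** variational inequalities; inexact Newton method; angle condition; Levenberg-Marquardt method; multi-step quadratic convergence

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n\mid g(x)\ge0\}$, where $g:\mathbb R^n\to\mathbb R^m$ has concave components. The variational inequality problem (VI) asks for $x^*\in\Omega$ with
$$(x-x^*)^\top F(x^*)\ge0,\qquad\forall x\in\Omega .$$
We assume that $F$ is strongly monotone and that $\nabla F$ and the $\nabla^2g_i$ are locally Lipschitz. Ge, Ni and Zhang [1] write the KKT system as $H(u)=0$, where $u=(\mu,x,\lambda,z)$ and
$$H(u)=\begin{pmatrix}\mu\\ F(x)-\nabla g(x)^\top\lambda\\ g(x)-z\\ \big(\varphi(\mu,\lambda_i,z_i)\big)_{i=1}^m\end{pmatrix},\qquad \varphi(\mu,a,b)=a+b-\sqrt{a^2+b^2+\mu^2}.\tag{1}$$
Put
$$J=\nabla H,\qquad h=\tfrac12\|H\|^2,\qquad G=\nabla h=J^\top H,\qquad B=J^\top J .$$

Their global algorithm first computes an inexact Newton direction $d$. Their parameter choices imply
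$$\|H+Jd\|\le\tfrac34\min\{1,\|H\|^2\},\tag{2}$$
and we call any solution of (2) a *Newton direction*. It is kept if it passes the angle test
$$-G^\top d\ge\delta\|G\|\,\|d\|,\tag{3}$$
where $\delta\in(0,1)$ is fixed. Otherwise it is replaced by
$$d=-(B+\tau I)^{-1}G,\tag{4}$$
with a *shift* $\tau>0$ for which (3) holds.

Theorem 4.2 of [1] obtains quadratic convergence by assuming that the Newton direction eventually always passes (3). This is a real restriction. For a nonsingular $J$ with condition number $\kappa$, Kantorovich's inequality shows that the exact Newton direction passes for every $G$ if and only if $\delta\le2\kappa/(1+\kappa^2)$. So we ask: *how fast does the method converge when the test keeps interfering?*

Earlier work avoids this situation. Nocedal and Wright [2, Section 3.3] advise against angle tests because they may impede fast convergence on ill-conditioned problems. The angle-safeguarded method of di Serafino, Toraldo and Viola [3, Theorem 3] is proved quadratic when the threshold is sufficiently small. De Luca, Facchinei and Kanzow [4] use a descent test that loosens near a solution. Superlinear results for (4) under an error bound [5, 6] send the shift to zero with the residual. Under (3), however, the shift may be of order one infinitely often. We know of no earlier superlinear result for an arbitrary fixed threshold.

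We show that a unit step along (4) performs one step of inverse iteration on the gradient, and that this soon ends any run of slow steps. The consequences are as follows.

- With unit steps and moderate shifts, convergence is multi-step quadratic for every $\delta$. This holds for any system with a Lipschitz Jacobian and a local error bound (Theorem 3.1), hence at every strictly complementary zero of (1) (Theorem 4.2). The bound on the number of steps for $\delta\le1/2$ and the least shift is attained (Example 5.1).
- At a strictly complementary zero with nonsingular Jacobian, infinite runs of the algorithm of [1] that try the unit step first converge multi-step quadratically, however the shifts are chosen (Theorem 4.3).
- With the least shift and exact line search, rejection can be permanent at every such zero with $\delta>2\kappa/(1+\kappa^2)$ (Theorem 4.4).
- Strict complementarity cannot be dropped (Example 5.2).

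Norms are Euclidean, and $a\asymp b$ means that $a/b$ lies between two positive constants. Where $\mu=\lambda_i=z_i=0$, we use $(0,1,1)$ as the gradient of $\varphi$. Then $J$ is locally bounded, $h$ is continuously differentiable, and $G=J^\top H$ everywhere.

Section 2 contains the basic lemmas. Sections 3 and 4 treat the local and global algorithms. Section 5 gives the examples and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** A sequence $u^k\to\hat u$ converges *$p$-step quadratically* if $\|u^{k+p}-\hat u\|=O(\|u^k-\hat u\|^2)$. Its R-order is then at least $2^{1/p}$.

**Definition 2.2** *Condition (E)* holds at a zero $u^*$ of $H$ if, near $u^*$, $H$ has a Lipschitz Jacobian and $\operatorname{dist}(u,H^{-1}(0))\le\ell\|H(u)\|$ for some constant $\ell$.

For symmetric positive semidefinite $B$, $y\ne0$ and invertible $B+\tau I$ with $\tau\ge0$, write
$$X=(B+\tau I)^{-1},\qquad \nu_j=y^\top X^jy,\qquad c(B,y,\tau)=\frac{\nu_1}{\sqrt{\nu_0\nu_2}} .$$
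Thus (4) passes (3) exactly when $c(B,G,\tau)\ge\delta$. The monotonicity in the next lemma is due to Marquardt [7].

**Lemma 2.1**

(i) $\dfrac{\tau}{\|B\|+\tau}\le\dfrac{\tau\|Xy\|}{\|y\|}\le c(B,y,\tau)\le1$.

(ii) *If $y$ is an eigenvector of $B$, then $c=1$. Otherwise $c<1$ and $\partial c/\partial\tau>0$.*

(iii) $c(B,y,2\tau)\le2c(B,y,\tau)$.

*Proof* Part (i) follows from $\|Xy\|\ge\|y\|/(\|B\|+\tau)$ and $\tau\nu_2\le\nu_1$. Part (ii) follows from the Cauchy-Schwarz inequality and $\partial_\tau\log c=\nu_3/\nu_2-\nu_2/\nu_1$. For (iii), doubling $\tau$ does not increase $\nu_1$ and divides $\nu_2$ by at most 4. □

**Definition 2.3** Let $J\neq0$, $B=J^\top J$ and $\bar\delta\in(0,1)$. A *chain of length $p$* is a list of unit vectors $y_0,\dots,y_p$ in the range of $B$ such that
$$(B+\tau_jI)y_{j+1}=\omega_jy_j,\qquad y_j^\top y_{j+1}\le\bar\delta\qquad(0\le j<p)$$
for some $\tau_j\ge0$ and $\omega_j>0$. Let $P(J,\bar\delta)$ be the greatest length of a chain.

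The next lemma is the key estimate.

**Lemma 2.2** *Let $J$ have $r$ distinct nonzero singular values, and let $\kappa$ be the ratio of the largest to the smallest of them. Then*
$$P(J,\bar\delta)\le\min\left\{\frac{\log\kappa}{\log(1/\bar\delta)},\ \frac{(r-1)\pi}{2\arccos\bar\delta}\right\}.$$
*If $\bar\delta\le1/2$, then also $P(J,\bar\delta)\le r-1$.*

*Proof* Take a chain of length $p$, and put $R_j=y_j^\top By_j$ and $c_j=y_j^\top y_{j+1}$. Multiplying the chain equation by $y_{j+1}^\top$ gives $\omega_jc_j=R_{j+1}+\tau_j$. Multiplying it by $y_j^\top$ and applying Cauchy-Schwarz gives $\omega_j^2\le(R_j+\tau_j)(R_{j+1}+\tau_j)$. Hence
$$R_{j+1}+\tau_j\le c_j^2(R_j+\tau_j),\qquad\text{so}\qquad R_{j+1}\le\bar\delta^2R_j .$$
Since $R_p/R_0\ge\kappa^{-2}$, the first bound follows.

Next, project $y_0$ onto the eigenspaces of $B$ and use the normalized nonzero projections as a basis. Decreasing $r$ if necessary, we may assume that $B=\operatorname{diag}(b_1,\dots,b_r)$ with $b_1>\dots>b_r>0$, and that every $y_j$ has positive entries. The ratio
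$$y_{j+1}(i)/y_j(i)=\omega_j/(b_i+\tau_j)\tag{5}$$
is increasing in $i$. The spherical coordinates of $y_j$ are
$$\alpha_i=\arctan\frac{\|(y_j(i+1),\dots,y_j(r))\|}{y_j(i)}\in(0,\pi/2),\qquad i<r,$$
and by (5) they increase with $j$. The angle between two unit vectors is at most the sum of the absolute differences of their spherical coordinates. Summing over $j$ gives $p\arccos\bar\delta\le(r-1)\pi/2$.

Finally, let $\bar\delta\le1/2$ and $I_j=\{i\mid y_{j+1}(i)>y_j(i)\}$. By (5), $I_j$ is a final segment of $\{1,\dots,r\}$. It is nonempty and proper because $y_j$ and $y_{j+1}$ are distinct unit vectors.

Suppose that $I_{j-1}\subseteq I_j$. Then $y_j(i)<y_{j+1}(i)$ for $i\in I_j$, and $y_j(i)\le y_{j-1}(i)$ for $i\notin I_j$. Thus $y_j<y_{j-1}+y_{j+1}$ entrywise. Multiplying by $y_j^\top$ gives $1<2\bar\delta$, a contradiction. Hence $I_0\supsetneq I_1\supsetneq\dots\supsetneq I_{p-1}$, and $p\le r-1$. □

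Error bounds for KKT systems with nonunique multipliers are well known [8]. We include the short argument for (1).

**Lemma 2.3** *Condition (E) holds at every zero $u^*$ of (1) that is strictly complementary, that is, $\lambda_i^*+z_i^*>0$ for all $i$.*

*Proof* Strict complementarity makes $J$ Lipschitz near $u^*$. Let $A=\nabla g(x^*)$ and $W=\nabla F(x^*)-\sum_i\lambda_i^*\nabla^2g_i(x^*)$, which is positive definite. Suppose that $J(u^*)(q_1,q_2,q_3,q_4)=0$. Then
$$q_1=0,\qquad Wq_2=A^\top q_3,\qquad Aq_2=q_4,$$
while $q_{4i}=0$ if $\lambda_i^*>0$, and $q_{3i}=0$ if $z_i^*>0$. Hence $q_2^\top Wq_2=q_3^\top q_4=0$. It follows that $q_2=0$, $q_4=0$ and $A^\top q_3=0$.

Consequently $H$ vanishes on $u^*+\ker J(u^*)$ near $u^*$. If $\bar u$ is the projection of $u$ onto this affine space, then $H(u)=J(u^*)(u-\bar u)+o(\|u-\bar u\|)$ as $u\to u^*$. Since $u-\bar u\perp\ker J(u^*)$, the error bound follows. □

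## 3 The safeguarded algorithm and its convergence

The results of this section use only Condition (E), and not the special form (1). A subscript $k$ denotes evaluation at $u^k$, and $c_k(\tau)=c(B_k,G_k,\tau)$.

**Algorithm 3.1** (Angle-safeguarded inexact Newton method)

*Step 0.* Choose $u^0$ and $0<\delta\le\bar\delta<1$. Set $k=0$.

*Step 1.* Stop if $G_k=0$.

*Step 2.* Compute a solution $d^k$ of (2), if there is one. If it satisfies (3), set $\tau_k=0$ and go to Step 4.

*Step 3.* Choose $\tau_k>0$ such that $c_k(\tau_k)\ge\delta$, and such that $c_k(\tau_k)\le\bar\delta$ or $\tau_k\le2\|H_k\|$. Define $d^k$ by (4).

*Step 4.* Set $u^{k+1}=u^k+d^k$, increase $k$ by one and return to Step 1.

**Remark 1** By Lemma 2.1, each of the following rules implements Step 3.

- The *least shift* is the smallest $\tau\ge\|H_k\|$ with $c_k(\tau)\ge\delta$. Here $\bar\delta=\delta$.
- For $\delta<1/2$, the *dyadic shift* is the smallest such $\tau$ among the integer powers of 2. Here $\bar\delta=2\delta$.

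Both (2) and (4) imply $-G^\top d=-H^\top Jd\le2\|H\|^2$. So every such direction that passes (3) satisfies
$$\|d\|\le\frac{2\|H\|^2}{\delta\|G\|}.\tag{6}$$
By Lemma 2.1(i), the shifts in Step 3 satisfy
$$\tau\le\max\Big\{2\|H\|,\ \frac{\bar\delta\|B\|}{1-\bar\delta}\Big\}.\tag{7}$$
Under Condition (E), the next lemma turns (6) into $\|d\|=O(\|H\|)$. This is the step bound that methods for nonisolated solutions usually have to enforce separately; see [9].

**Lemma 3.1** *Let Condition (E) hold at $u^*$, and let $\bar\rho\in(0,1/2)$. The following hold uniformly for $u$ near $u^*$ with $H(u)\ne0$ and for all pairs $(d,\tau)$ that Steps 2 and 3 can produce:*

(i) $\|G\|\asymp\|H\|$, $\|d\|=O(\|G\|)$ *and* $\tau=O(1)$;

(ii) $G(u+d)=-\tau d+O(\|G\|^2)$ *and* $\tau\|d\|\le\bar\delta\|G\|+O(\|G\|^2)$;

(iii) $h(u+d)\le h(u)+\bar\rho\,G^\top d$.

*Proof* (i) Let $\bar u$ be a zero nearest to $u$, and let $s=\|u-\bar u\|\le\ell\|H\|$. Since $J(u-\bar u)=H+O(s^2)$, we have
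$$G^\top(u-\bar u)=\|H\|^2+O(\|H\|^3).$$
Thus $\|G\|\ge\|H\|/(2\ell)$ near $u^*$. The other assertions follow from $\|G\|\le\|J\|\|H\|$, (6) and (7).

(ii) By (i) and the Lipschitz continuity of $J$,
$$G(u+d)=J^\top(H+Jd)+O(\|H\|^2).$$
The first term is $O(\|H\|^2)$ in Step 2 and equals $-\tau d$ in Step 3. If $c(B,G,\tau)\le\bar\delta$, then Lemma 2.1(i) gives $\tau\|d\|\le\bar\delta\|G\|$. In the remaining cases $\tau\le2\|H\|$, so $\tau\|d\|=O(\|G\|^2)$.

(iii) We have $h(u+d)=\frac12\|H+Jd\|^2+O(\|H\|^3)$. In Step 2, this gives $h(u+d)=O(\|H\|^3)$, while $G^\top d=-\|H\|^2+O(\|H\|^3)$. In Step 3,
$$\tfrac12\|H+Jd\|^2=h+\tfrac12G^\top d-\tfrac12\tau\|d\|^2,\qquad -G^\top d\ge\frac{\|G\|^2}{\|B\|+\tau}.$$
In both cases $h(u+d)\le h+\frac12G^\top d+O(\|H\|^3)$ and $-G^\top d\asymp\|H\|^2$. Since $\bar\rho<1/2$, (iii) follows. □

**Theorem 3.1** *Let Condition (E) hold at $u^*$. If $u^0$ is close enough to $u^*$, then Algorithm 3.1 either stops at a zero of $H$ or converges to a zero $\hat u$. In the second case, with $P=P(J(\hat u),\bar\delta)$, there is a constant $C$ such that:*

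(1) $\|G_{k+1}\|\le\bar\delta\|G_k\|+C\|G_k\|^2$ *for all $k$;*

(2) *among any $P+1$ consecutive iterations, at least one satisfies $\|u^{j+1}-\hat u\|\le C\|u^j-\hat u\|^2$;*

(3) *the convergence is $(P+1)$-step quadratic.*

*Proof* Lemma 3.1(ii) gives (1) as long as the iterates stay near $u^*$. Then $\|G_k\|$ decreases geometrically, and the total length of the steps is $O(\|G_0\|)$. By induction, the iterates stay in any prescribed neighborhood of $u^*$ if $u^0$ is close enough. They converge to a zero $\hat u$. Summing the steps from $k$ onward also gives
$$\|u^k-\hat u\|\asymp\|G_k\|.\tag{8}$$

Suppose that (2) fails. By (8), along some subsequence of indices $k$,
$$\|G_{i+1}\|/\|G_i\|^2\to\infty\qquad\text{for each } i=k,\dots,k+P.\tag{9}$$
By Lemma 3.1, this ratio is bounded on iterations with $\tau_i\le2\|H_i\|$, which include all Newton steps. So all the iterations in (9) eventually use (4) with $c_i(\tau_i)\le\bar\delta$. Moreover, (9) makes the remainder in Lemma 3.1(ii) equal to $o(\|G_{i+1}\|)$. Therefore
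$$\frac{G_{i+1}}{\|G_{i+1}\|}+\frac{d^i}{\|d^i\|}\to0.\tag{10}$$

The numbers $\|G_i\|/\|d^i\|$ are at most $\|B_i\|+\tau_i$, and they are bounded away from zero by Lemma 3.1(i). Passing to a further subsequence, we may assume that
$$G_{k+j}/\|G_{k+j}\|\to y_j\quad(0\le j\le P+1),$$
$$\tau_{k+j}\to\sigma_j\ge0,\qquad \|G_{k+j}\|/\|d^{k+j}\|\to\omega_j>0\quad(0\le j\le P).$$
Divide $(B_i+\tau_iI)d^i=-G_i$ by $\|d^i\|$ and use (10). In the limit,
$$(B(\hat u)+\sigma_jI)y_{j+1}=\omega_jy_j,\qquad y_j^\top y_{j+1}\le\bar\delta .$$
Finally, $G_i/\|G_i\|=J_i^\top(H_i/\|G_i\|)$, and the last factor is bounded. So each $y_j$ lies in the range of $J(\hat u)^\top$, which is the range of $B(\hat u)$. We have found a chain of length $P+1$, a contradiction.

Statement (3) follows from (2), (8) and the monotonicity of $\|G_k\|$. □

**Remark 2** By (1), even the slow steps reduce the gradient by the asymptotic factor $\bar\delta$, whatever the conditioning.

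## 4 The global algorithm and its convergence

We now add a line search.

**Algorithm 4.1** (Global angle-safeguarded method)

Choose $\bar\rho\in(0,1/2)$ and run Algorithm 3.1 with the update $u^{k+1}=u^k+t_kd^k$. Here $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$h(u^k+td^k)\le h(u^k)+\bar\rho\,t\,G_k^\top d^k.\tag{11}$$

**Theorem 4.1** *Every accumulation point of Algorithm 4.1 is a stationary point of $h$.*

*Proof* Suppose that a subsequence converges to a point where $G\ne0$. Along it, $d^k$ is bounded by (6). It is also bounded away from zero: (2) gives $\|Jd\|\ge\|H\|/4$, and (4) gives $\|d\|\ge\|G\|/(\|B\|+\tau)$, with $\tau$ bounded by (7).

By (3), $G_k^\top d^k$ is then negative and bounded away from zero. Since $h$ is continuously differentiable, $t_k$ is bounded away from zero too. So $h$ drops by a fixed amount infinitely often, which is impossible. □

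**Theorem 4.2** *Let an infinite sequence generated by Algorithm 4.1 accumulate at a strictly complementary zero $u^*$ of (1). Then $t_k=1$ for all large $k$, and the whole sequence converges to $u^*$. The convergence is $(P+1)$-step quadratic, where $P=P(J(u^*),\bar\delta)$ is bounded in Lemma 2.2. In particular, if $\bar\delta\le1/2$, it is $r$-step quadratic, where $r$ is the number of distinct nonzero singular values of $J(u^*)$.*

*Proof* Condition (E) holds by Lemma 2.3. Once an iterate is close enough to $u^*$, Lemma 3.1(iii) shows that Algorithm 4.1 coincides with Algorithm 3.1. Theorem 3.1 applies, and its limit must be $u^*$. □

No rank condition on $\nabla g(x^*)$ is used here, and the multiplier need not be unique.

The global algorithm of [1] differs from ours in three respects. Its Newton direction satisfies $\mu+\Delta\mu>0$. It allows any shift for which (3) holds. Its step length $t\in(0,1]$ must satisfy, besides (11),
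$$G(u^k+td^k)^\top d^k\ge\bar\sigma G_k^\top d^k,\qquad \mu^k+t\Delta\mu^k>0,\tag{12}$$
where $\bar\sigma\in(\bar\rho,1)$. The next theorem removes from [1, Theorem 4.2] the assumptions that Newton directions eventually pass and that unit steps are eventually admissible. Multi-step quadratic convergence replaces quadratic convergence.

**Theorem 4.3** *Consider an infinite run of Algorithm 4.1 of [1] in which $t=1$ is taken whenever it satisfies (11) and (12). Suppose that it accumulates at a strictly complementary zero $u^*$ with $J(u^*)$ nonsingular. Then unit steps are eventually taken, and $u^k\to u^*$ $p$-step quadratically, with $p$ depending only on $J(u^*)$, $\delta$ and $\bar\sigma$.*

*Proof* Write $B^*=B(u^*)$. As $u',u''\to u^*$,
$$G(u')-G(u'')=B^*(u'-u'')+o(\|u'-u''\|).$$
So $G$ is monotone and $2\|B^*\|$-Lipschitz near $u^*$. Take an iterate near $u^*$. By (6), its direction satisfies $\|d\|=O(\|H\|)$.

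Suppose that the Newton direction is rejected. The first inequality in (12) gives
$$(1-\bar\sigma)\tau\|d\|^2\le(1-\bar\sigma)|G^\top d|\le2\|B^*\|\|d\|^2,$$
so $\tau\le\bar\tau:=2\|B^*\|/(1-\bar\sigma)$. The rejected direction is $-B^{-1}G+O(\|H\|^2)$, so $c(B,G,0)\le(1+\delta)/2$.

Consider the triples $(B,y,\tau)$ with $B$ in a small closed ball around $B^*$, $\|y\|=1$, $c(B,y,0)\le(1+\delta)/2$ and $0\le\tau\le\bar\tau$. They form a compact set, on which $c(B,y,\tau)<1$ by Lemma 2.1(ii). Hence $c\le\bar\delta$ on this set for some $\bar\delta\in[\delta,1)$. So the shift satisfies Step 3 of Algorithm 3.1 with this $\bar\delta$.

It remains to check that $t=1$ is admissible. Lemma 3.1(iii) gives (11). The first inequality in (12) holds for some $t\le1$, so it holds for $t=1$ by the monotonicity of $G$.

For a Newton direction, $\mu^+:=\mu+\Delta\mu$ is positive by construction. For (4), take the first component of $J^\top(H+Jd)=-\tau d$. The first column of $J$ is $(1,0,0,O(\mu))$, and $H+Jd=-\tau J^{-\top}d=O(\tau\|H\|)$. Hence
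$$(1+\tau)\mu^+=\tau\mu\,(1+O(\|H\|))>0 .$$
Theorem 3.1 now applies. □

We next show that the unit step is essential. Let $u^*$ be a zero near which $J$ is Lipschitz, with $J(u^*)$ nonsingular. Put $B^*=B(u^*)$ and
$$\mathcal U=\{y\mid\|y\|=1,\ c(B^*,y,0)<\delta\}.$$
By Lemma 2.1, for $y\in\mathcal U$ the equation $c(B^*,y,\tau)=\delta$ has a unique positive root $\tau(y)$. By the implicit function theorem, this root is smooth in both $y$ and the matrix.

Near $u^*$ we have $B=B^*+O(\|H\|)$, and every Newton direction equals $-(B^*)^{-1}G+O(\|H\|^2)$. So, if $y=G/\|G\|$ lies in a fixed compact subset of $\mathcal U$ and $u$ is close enough to $u^*$, the Newton direction is rejected, and the least shift gives
$$\tau=\tau(y)+O(\|H\|),\qquad d=-(B^*+\tau(y)I)^{-1}G+O(\|H\|^2).\tag{13}$$

The following lemma is a relative of the monotonicity properties of steepest descent found by Akaike [10] and Forsythe [11].

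**Lemma 4.1** *Let $B$ be symmetric positive definite, let $\tau>0$, and let $y\neq0$ not be an eigenvector of $B$. Put*
$$t=\frac{\nu_1}{(Xy)^\top BXy},\qquad y^+=y-tBXy .$$
*Then $t>1$, $y^+\ne0$ and $c(B,y^+,\tau)\le c(B,y,\tau)$.*

*Proof* Since $BX=I-\tau X$, we have $t=\nu_1/(\nu_1-\tau\nu_2)>1$ and
$$y^+=(t-1)w,\qquad\text{where}\quad w=v-y,\quad v=(\nu_1/\nu_2)Xy .$$
Here $v$ is the orthogonal projection of $y$ onto the line through $Xy$. With $c=c(B,y,\tau)<1$, this gives
$$w\perp Xy,\qquad\|v\|^2=\nu_0c^2,\qquad\|w\|^2=\nu_0(1-c^2)>0 .$$
Since $y^\top Xw=0$, we have $v^\top Xw=w^\top Xw$. Bessel's inequality for the orthogonal pair $v,w$ yields
$$\|Xw\|^2\ge(w^\top Xw)^2\Big(\frac1{\|v\|^2}+\frac1{\|w\|^2}\Big)=\frac{(w^\top Xw)^2}{c^2\|w\|^2}.$$
This is the required inequality. □

**Theorem 4.4** *Let $u^*$ be a zero near which $J$ is Lipschitz. Let $J(u^*)$ be nonsingular with condition number $\kappa$, and let $\delta>2\kappa/(1+\kappa^2)$. Run Algorithm 4.1 with the least shift, but take for $t_k$ the first positive stationary point of $t\mapsto h(u^k+td^k)$.*

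*Then there is an open set of starting points, with $u^*$ in its closure, from which every Newton direction is rejected, $u^k\to u^*$, and*
$$0<\beta_1\le\|H_{k+1}\|/\|H_k\|\le\beta_2<1\qquad\text{for all }k .$$

*Proof* By Kantorovich's inequality, $\mathcal U$ is nonempty. Choose $a>0$ so that $\tau(y)>2a$ for some $y\in\mathcal U$. The set
$$\mathcal K=\{y\in\mathcal U\mid\tau(y)\ge a\}=\{y\mid\|y\|=1,\ c(B^*,y,a)\le\delta\}$$
is compact. For $y\in\mathcal K$, define $t(y)$ and $y^+$ by Lemma 4.1, with $B^*$ and $\tau(y)$. That lemma and Lemma 2.1(ii) give $y^+/\|y^+\|\in\mathcal U$ and
$$\tau(y^+/\|y^+\|)\ge\tau(y).\tag{14}$$
Also,
$$0<(y^+)^\top(B^*)^{-1}y^+=y^\top(B^*)^{-1}y-t(y)\nu_1<y^\top(B^*)^{-1}y.\tag{15}$$

Let $u^k$ be near $u^*$ with $y_k=G_k/\|G_k\|\in\mathcal K$. Then the Newton direction is rejected and (13) holds. For bounded $t$,
$$G(u^k+td^k)=G_k+tB^*d^k+O(\|H_k\|^2).$$
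Hence $t_k=t(y_k)+O(\|H_k\|)$ and $G_{k+1}=\|G_k\|(y_k^++O(\|H_k\|))$.

Since $\|H\|^2=G^\top(B^*)^{-1}G\,(1+O(\|H\|))$, inequality (15) and compactness give uniform constants $\beta_1$ and $\beta_2$. Since $\tau(\cdot)$ is Lipschitz near $\mathcal K$, inequality (14) gives
$$\tau(y_{k+1})\ge\tau(y_k)-C\|H_k\| .$$

Now start close to $u^*$ with $\tau(y_0)>2a$. By induction, the total loss in $\tau(y_k)$ is at most $C\|H_0\|/(1-\beta_2)<a$, and the total length of the steps is $O(\|H_0\|)$. So the iterates stay near $u^*$, and $y_k\in\mathcal K$ for all $k$. Since $G$ is a local homeomorphism at $u^*$, these starting points form an open set with $u^*$ in its closure. □

## 5 Examples

The first example shows that the number $r$ in Theorem 4.2 is optimal.

**Example 5.1** *For every $r\ge2$ and $\delta\le1/2$, there is a strongly monotone VI on the unit ball of $\mathbb R^r$ with the following properties. It has a strictly complementary zero $u^*$ at which $J$ is nonsingular and has $r$ distinct singular values. From a nonempty open set of starting points, Algorithm 4.1 with the least shift repeats a cycle of $r-1$ rejections and one Newton step, and its R-order is exactly $2^{1/r}$.*

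*The linear model.* We construct $D=\operatorname{diag}(b_1,\dots,b_r)$, with $1=b_1>\dots>b_r>0$, and a unit vector $y_0$ such that the recursion
$$c(D,y_j,\tau_j)=\delta,\qquad y_{j+1}=\frac{(D+\tau_jI)^{-1}y_j}{\|(D+\tau_jI)^{-1}y_j\|}\tag{16}$$
satisfies $c(D,y_j,0)<\delta$ for $j=0,\dots,r-2$. For $r=1$ there is nothing to prove.

To pass from $r$ to $r+1$, append the eigenvalue $\eta^2$ to $D$, append the entry $\eta$ to $y_0$, and normalize. As $\eta\to0$, the cosines converge to the old ones, uniformly for shifts in compact subsets of $(0,\infty)$. By Lemma 2.1(ii), the first $r-1$ rejections persist, and their shifts converge to the old positive shifts.

The last entry of $y_{r-1}$ is therefore of exact order $\eta$. So $y_{r-1}^\top D^{-1}y_{r-1}=O(1)$ and $\|D^{-1}y_{r-1}\|\asymp1/\eta$. This gives one more rejection and completes the induction.

*The VI.* With $D$ and $y_0$ in dimension $r$, let
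$$g(x)=1-\|x\|^2,\qquad F(x)=D^{1/2}x+K\epsilon^2\log(1+\|x\|^2/\epsilon^2)\,D^{-1/2}y_0 .$$
The gradient of $\epsilon^2\log(1+\|x\|^2/\epsilon^2)$ has norm at most $\epsilon$. So, for any $K$, the map $F$ is strongly monotone when $\epsilon$ is small. The zero $u^*=(0,0,0,1)$ is strictly complementary, and $B^*=\operatorname{diag}(1,D,1,1)$ does not depend on $K$ or $\epsilon$.

Let $\tilde y=(0,y_0,0,0)$. Choose a compact neighborhood $V$ of $\tilde y$ in the unit sphere such that, from every point of $V$:

- recursion (16) for $B^*$ has $r-1$ strict rejections;
- the $x$-part of $(B^*)^{-1}y_{r-1}$ has at least half the norm of the whole vector.

Lemma 2.2 excludes a chain of length $r$, so $c(B^*,y_{r-1},0)>\delta$.

Start near $u^*$ with $G/\|G\|\in V$. Unit steps are taken by Lemma 3.1(iii). By (13) and Lemma 3.1(ii), the algorithm makes $r-1$ rejections, during which the error keeps its order of magnitude. It then accepts a Newton direction, at an error $e=u-u^*$ with $\|e_x\|\ge\|e\|/3$. Taylor expansion gives
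$$H(u+d)=(H+Jd)+\Big(0,\ K\|e_x\|^2D^{-1/2}y_0+2e_\lambda e_x,\ -\|e_x\|^2,\ -\tfrac12(e_\lambda^2+e_\mu^2)\Big)+O(\|e\|^3).$$
Hence, for small $e$,
$$G(u+d)=K\|e_x\|^2\tilde y+w,\qquad\|w\|\le C_0\|e\|^2,$$
where $C_0$ is independent of $K$ and $\epsilon$.

Fix $K$ large and then $\epsilon$ small. The new gradient direction lies in $V$, so the cycle repeats. With $e^k=u^k-u^*$, for all multiples $k$ of $r$ we obtain
$$\|e^{k+r-1}\|\asymp\|e^k\|,\qquad\|e^{k+r}\|\asymp\|e^k\|^2 .$$
This proves the claim. □

The second example shows that strict complementarity is needed, even when the constraint gradients are independent. The idea of using circulant matrices to make a Newton iteration cycle comes from the work of Ben Gharbia and Gilbert [12] on the minimum function.

**Example 5.2** *For every $\delta<1/2$, there are strongly monotone affine VIs on $\mathbb R\times\mathbb R^9_+$ with the following property. From an open set of starting points whose closure contains the solution, Algorithm 4.1 with the dyadic shift rejects every Newton direction and takes only unit steps. It converges linearly, and the problem can be chosen to make the ratio arbitrarily close to 1.*

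*Step 1: periodic weights.* Define
$$f(\theta)=\frac{\sqrt{1+\theta^2}-1}{\sqrt{1+\theta^2}+\theta},\qquad f_0(\theta)=\frac{\sqrt{1+\theta^2}-\theta}{\sqrt{1+\theta^2}+1},\qquad\tilde f=\frac1{f_0}.$$
For $\theta>0$ we have $f_0(\theta)=f(1/\theta)$. Direct calculation gives
$$0<f(\theta)<\tfrac12\min\{1,\theta^2\},\qquad 0\le f'\le1,\qquad|f_0'|\le\tfrac12 .$$
With powers denoting iterates, $f\circ\tilde f^{\,8}=f_0\circ f^7\circ f_0$. This map sends $[0,\frac12]$ into $(0,\frac12]$, and its derivative is at most $\frac14$ in modulus.

Let $\theta_1$ be its fixed point, and let $\theta_{i+1}=\tilde f(\theta_i)$ for $i\le8$. Then $f(\theta_9)=\theta_1$ and $\theta_{i+1}>2\max\{1,\theta_i^2\}$. In particular, $\theta_4>128$ and $\sum_{i=5}^8\theta_4/\theta_i<1/128$.

*Step 2: a circulant matrix.* For $\eta\ge0$, set
$$\bar y_1=\bar y_2=\bar y_3=-\eta,\qquad\bar y_4=-1,\qquad\bar y_i=-4\theta_4/\theta_i\ \ (5\le i\le8),\qquad\bar y_9=\eta,$$
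and $\bar\lambda_i=-\theta_i\bar y_i$. For a ninth root of unity $\zeta\ne1$, let $\hat y=\sum_i\bar y_i\zeta^{i-4}$, and define $\hat\lambda$ in the same way. When $\eta=0$,
$$\hat\lambda=\theta_4\big(1+4(\zeta+\zeta^2+\zeta^3+\zeta^4)\big).$$
So $\operatorname{Re}\hat\lambda=-\theta_4$, $|\hat\lambda|\le17\theta_4$ and $|\hat y+1|<1/32$. Therefore $\operatorname{Re}(\hat\lambda/\hat y)>0$. Fix $\eta>0$ so small that this remains true.

Let $M$ be the real circulant matrix with Fourier multipliers $\hat\lambda/\hat y$ at $\zeta\ne1$ and $1$ at $\zeta=1$. Then $M$ is positive definite, and $q=\bar\lambda-M\bar y$ is a constant vector.

*Step 3: an attracting cycle.* Let $\bar H(\xi)$, with $\xi=(\mu,y,\lambda,z)$, be the map (1) for $F(y)=My+q$ and $g(y)=y$. Define $\bar J,\bar B,\bar G,\bar h$ accordingly. Near $\xi_0=(0,\bar y,\bar\lambda,\bar y)$, put
$$\vartheta_i(\xi)=\frac{\partial_z\varphi}{\partial_\lambda\varphi}(\mu,\lambda_i,z_i)>0 .$$
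Since $\varphi$ is positively homogeneous, the exact Newton step leads to $\Lambda(\vartheta(\xi))$, where
$$\Lambda(\vartheta)=\big(0,\ y,\ -\operatorname{diag}(\vartheta)y,\ y\big),\qquad y=-(M+\operatorname{diag}\vartheta)^{-1}q .$$
The same elimination shows that $\bar J$ is nonsingular. We have $\Lambda(\theta)=\xi_0$ for $\theta=(\theta_1,\dots,\theta_9)$.

At a point $\Lambda(\vartheta)$, the new $i$th weight is $f(\vartheta_i)$ if $y_i>0$ and $\tilde f(\vartheta_i)$ if $y_i<0$. Let $\Pi$ be the cyclic shift $\theta\mapsto(\theta_2,\dots,\theta_9,\theta_1)$, acting also on each vector block of $\xi$. The problem is invariant under $\Pi$, and $\vartheta(\xi_0)=\Pi\theta$. So $\xi_0$ is a fixed point of $\Lambda\circ\Pi^{-1}\vartheta$.

The derivative of this map has the same nonzero eigenvalues as the derivative of $\Pi^{-1}\vartheta\circ\Lambda$ at $\theta$. The latter is a weighted cyclic shift whose ninth power is $(f\circ\tilde f^{\,8})'(\theta_1)I$. Thus the spectral radius is less than 1.

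Put $N_\tau(\xi)=\xi-\bar X\bar G$, where $\bar X=(\bar B+\tau I)^{-1}$. By the implicit function theorem, for small $\tau$ the map $\Pi^{-1}N_\tau$ has a fixed point $\xi_\tau$ at which its derivative has spectral radius less than 1. Moreover $\xi_\tau\to\xi_0$ as $\tau\to0$.

*Step 4: a slow variable.* For $x=(s,y)\in\mathbb R\times\mathbb R^9$ and $a>0$, let
$$F(x)=(\epsilon s,\ My+\epsilon^2asq),\qquad g(x)=y .$$
For small $\epsilon>0$, this problem is strongly monotone, and its KKT point is $u^*=0$. List $s$ first and write $u=(s,\epsilon^2as\,\xi)$ with $s>0$. Then
$$H=(\epsilon s,\ \epsilon^2as\bar H),\qquad G=\epsilon^2s\big[(1,a\bar G)+O(\epsilon^2)\big],\qquad B=\operatorname{diag}(0,\bar B)+O(\epsilon^2).$$
For fixed $\tau$ and $a$, the unit step (4) satisfies
$$s^+=s\big(1-\epsilon^2/\tau+O(\epsilon^4)\big),\qquad\xi^+=N_\tau(\xi)+O(\epsilon^2),\tag{17}$$
and
$$\frac{h(u+d)-h(u)}{G^\top d}=\frac{1-\tau a^2\big(\bar h(N_\tau\xi)-\bar h(\xi)\big)}{1+\tau a^2\bar G^\top\bar X\bar G}+O(\epsilon^2).\tag{18}$$

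As $\epsilon\to0$, the cosine for a shift $\sigma>0$ tends to
$$\chi(\sigma)=c\big(\operatorname{diag}(0,\bar B),(1,a\bar G),\sigma\big).$$
This is strictly increasing in $\sigma$, with $\chi(0+)=(1+a^2\|\bar G\|^2)^{-1/2}$.

By homogeneity $Ju=H$, so for fixed $\epsilon$ every Newton direction is $-u+O(s^2)$. The cosine for the direction $-u$ is
$$\frac{\|H\|^2}{\|G\|\|u\|}=\chi(0+)+O(\epsilon^2).$$

*Step 5: the parameters.* Since $\bar G(\xi_0)\neq0$, there is $a_0>0$ with $(1+a_0^2\|\bar G(\xi_0)\|^2)^{-1/2}=\delta$. Take $\tau$ to be a small power of 2. By the intermediate value theorem, there is $a\in(a_0/2,2a_0)$ with $\chi(3\tau/4)=\delta$ at $\xi=\xi_\tau$. At this point,
$$\chi(0+)<\chi(\tau/2)<\delta<\chi(\tau).$$
By symmetry, $\bar h(N_\tau\xi_\tau)=\bar h(\xi_\tau)$. So the leading term of (18) exceeds $1/2$ if $\tau$ is small enough.

In a suitable norm, choose a closed ball $V$ around $\xi_\tau$ that $\Pi^{-1}N_\tau$ maps into its interior and on which these strict inequalities hold. Then choose $\epsilon$ small, and finally $s_0$ small.

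For $\xi\in V$ and $0<s<s_0$, the Newton direction is rejected, the dyadic shift is $\tau$, the unit step is accepted, and $\xi^+\in\Pi V$. By symmetry, this repeats forever. Since $\|u\|=s(1+O(\epsilon^4))$, equation (17) gives
$$\|u^{k+1}\|/\|u^k\|=1-\epsilon^2/\tau+O(\epsilon^4),$$
which proves the claim. □

## 6 Conclusions

At a strictly complementary solution, a fixed angle test with moderate shifts and unit steps keeps the convergence multi-step quadratic. For the least shift and $\delta\le1/2$, the optimal number of steps is $r$, however ill-conditioned the Jacobian is. Exact line search, or loss of strict complementarity, can reduce the rate to linear.

The rate results assume that an accumulation point is a solution, whereas Theorem 4.1 guarantees only stationarity. We have not determined the optimal number of steps for $\bar\delta>1/2$.
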